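# How Far Can One Beat the Boolean Influence? Unseen Data, Lower Bounds and Noise Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe et al. [1] proposed that a neural network trained with a frozen input bit ignores that bit, so that its generalization error is the Boolean influence. This paper determines how far any learner can improve on this error, and what wide networks actually achieve. Over targets of average influence at most $I$, the minimax error is asymptotically $I(1-I)$ for one frozen bit (when $I\le 1/2$), and $I-I^2/2$ for $r$ frozen bits out of $n$, with $1\ll r\ll n$. ReLU networks of every depth attain both values in the kernel regime. This follows from an asymptotic formula that holds uniformly over all balanced targets, with no sparsity or degree assumption. With many frozen bits, the formula says that the error is the *noise sensitivity* at rate $r/n$. For these networks, the influence prediction is correct for pointer value retrieval with windows of size $o(n)$ and fails for windows of linear size. For majority with one frozen bit, the ratio of the error to the influence tends to $1/4+1/\pi$.

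## 1 Introduction

The pointer value retrieval (PVR) benchmark [16] tests whether a network can learn a logical rule and apply it to inputs withheld from training. Abbe et al. [1] studied its Boolean form under the *canonical holdout*, in which one bit is constant throughout training. They hypothesized a *low-degree bias*: the trained network does not use the frozen bit. The generalization error is then the influence of that bit, in agreement with many of their experiments. They asked for which models and targets this can be proved, what happens under larger holdouts, and whether a learner can do better by exploiting symmetries of the target.

We use the notation of [11]. Write $f=\sum_T\hat f(T)\chi_T$ for $f:\{\pm1\}^n\to\mathbb R$, and $W^d[f]=\sum_{|T|=d}\hat f(T)^2$. Norms are in $L^2$ of the uniform measure, and $f$ is *balanced* if $\hat f(\emptyset)=0$. Set
$$\mathrm{Inf}_R(f)=\sum_{T\cap R\ne\emptyset}\hat f(T)^2,\qquad \mathrm{NS}_\delta[f]=\frac12\sum_d\big(1-(1-2\delta)^d\big)W^d[f].$$
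For $\pm1$-valued $f$, the noise sensitivity $\mathrm{NS}_\delta[f]$ is the probability that $f$ changes when each bit is flipped independently with probability $\delta$.

**Definition 1 (Cyclic PVR [1]).** There are $p$ pointer bits and $N=2^p$ data bits arranged in a cycle, so $n=p+N$. The pointer selects one of the $N$ windows of $w\le N$ consecutive data bits. The label is the value of an aggregation function $g$ on that window.

**Definition 2 (Subcube holdout).** Let $R\subseteq[n]$, $|R|=r\ge1$, and $a\in\{\pm1\}^R$. A *learner* receives $R$, $a$ and all values of $f$ on $\{x:x_R=a\}$. It outputs a possibly random function $\tilde f$ on the whole cube, with error
$$\mathrm{gen}(f,\tilde f)=\tfrac12\|f-\tilde f\|^2 .$$
We write $\mathrm{gen}_r(f)$ for the expected error when $(R,a)$ is uniformly random. Throughout, $\delta=r/n$, and $h(x)=f(a,x_{R^c})$ is the *frozen function*.

The canonical holdout is the case $r=1$. The low-degree hypothesis says that $\tilde f\approx h$. The learner that outputs $h$ has error (see Lemma 2)
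$$\mathrm{gen}_r(f)=I_r(f):=\mathbb E_R\,\mathrm{Inf}_R(f).$$

### 1.1 Contributions of this paper

1. We prove a lower bound for all learners. We also show that a network with a symmetrically initialized dense first layer gains at most a factor $2+o(1)$ over $I_r(f)$ as $r\to\infty$, on every target of degree at most $n/2$ (Theorem 1).
2. For wide networks in the kernel regime, we determine $\|\tilde f-h\|$ up to constants, for every target and every subcube (Theorem 2). For $r=o(n)$, the low-degree hypothesis holds exactly when $h$ is noise stable at rate $r/n$.
3. We compute the error of these networks up to a factor $1+o(1)$, uniformly over balanced targets (Theorem 3). For ReLU it matches the lower bound, which identifies the minimax error (Corollary 1).
4. We find the window sizes for which the influence prediction holds on PVR, and show that it fails on majority (Corollary 2).

The lower bounds allow any training procedure. The results on networks assume the kernel regime, training to convergence on the whole subcube, and a first-layer bias of constant scale. They do not describe the finite-width experiments of [1].

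### 1.2 Beating the influence: illustration

Take the PVR function with parity aggregation and $w=N/4$, and freeze one data bit. On the unseen half of the cube, $f=-h$ if the window contains that bit, and $f=h$ otherwise. The influence is $1/4$. Predicting $ch$ on the unseen half gives error
$$\tfrac14\left[\tfrac34(1-c)^2+\tfrac14(1+c)^2\right].$$
The low-degree solution $c=1$ has error $1/4$. The best choice is $c=1/2$, with error $3/16$.

A wide ReLU network makes the second choice as $n\to\infty$. When it sees a monomial containing a fraction $\alpha\le1/2$ of the free bits, it behaves as if the frozen bit belonged to that monomial with probability $\alpha$. It thus hedges according to the frequency it has observed, and Theorem 1 shows that this is optimal.

### 1.3 Related literature

**Low-degree bias.** The influence formula is proved in [1] for linear regression, under a zero-mean condition. The closest later result is that of Abbe, Bengio, Lotfi and Rizk [2]. They prove a minimum-degree bias on general unseen domains for random features with strongly expressive activations, for targets depending on $O(1)$ bits. They also treat certain linear networks, and report experimentally that the bias can fade without sparsity. Pushkin, Berthier and Abbe [12] treat small features and non-Boolean inputs. Daga and Ramu [7] study dense functions of four and five bits, mainly with one hidden point. To our knowledge, neither an error formula for general targets nor an optimality result was known for subcube holdouts.

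**Kernel spectra.** We use the neural tangent kernel of [9, 4]. Yang and Salman [15] diagonalize it on the cube, prove the inequality $\lambda_{d+2}\le\lambda_d$ used below, and find the eigenvalue asymptotics for fixed $d$. Our main technical step is to find $\lambda_d/\lambda_{d-1}$ for all growing $d$, up to $d=n$. Applying singularity analysis to ReLU kernels is an idea of Chen and Xu [5].

**Lower bounds.** Theorem 1(a) is a no-free-lunch argument in the sense of [14], with a biased prior. Theorem 1(b) uses equivariance of the algorithm, as in [10, 3]. Both arguments are short. Most of the work lies in showing that the first bound is attained by a standard network that does not know the prior.

## 2 Arbitrary learners: two lower bounds on the holdout error

Call a learner *symmetric* if permuting and negating coordinates of its training inputs transforms the law of its output in the same way. This includes networks trained by SGD or Adam whose first layer is fully connected with i.i.d. symmetric weights, whatever their later layers.

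**Theorem 1.**

(a) Let $F=\pm\chi_T$, where the sign is uniform and $T$ contains each coordinate independently with probability $\alpha$. Every learner satisfies
$$\mathbb E_F\,\mathrm{gen}_r(F)\ge\tfrac12\left[1-\big(1-2\alpha(1-\alpha)\big)^r\right].$$

(b) For every symmetric learner and every $f$ of degree at most $n/2$,
$$\mathrm{gen}_r(f)\ge\tfrac12(1-1/r)^2\,I_r(f).$$

The proof is in Appendix A. Part (b) covers all PVR functions with $p+w\le n/2$, and so limits the "symmetry compensation" suggested in [1]. Two frozen bits already force an error of $I_2(f)/8$, even for a symmetric learner designed for the target.

The constant $1/2$ in (b) is sharp. On a parity of degree $d\ge1$, the learner that outputs $h$ when $\deg h=d$, and $0$ otherwise, has error $I_r(f)/2$.

## 3 Wide networks

Consider a fully connected network with $L\ge2$ layers, activation $\phi$, weight scale $\sigma>0$, and bias scales $\beta_1>0$ and $\beta_2,\dots,\beta_L\ge0$. These parameters do not depend on $n$. The neural tangent kernel [9] is $K(\langle x,x'\rangle/n)$, where $K=K_L$ is given by $\Sigma_1(u)=K_1(u)=\sigma^2u+\beta_1^2$ and
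$$\Sigma_{l+1}=\sigma^2\,\mathbb E[\phi(Z)\phi(Z')]+\beta_{l+1}^2,\qquad K_{l+1}=\Sigma_{l+1}+\sigma^2K_l\,\mathbb E[\phi'(Z)\phi'(Z')].$$
Here $Z,Z'$ are jointly Gaussian and centered, with variance $\Sigma_l(1)$ and covariance $\Sigma_l(u)$.

In this section $\tilde f$ is the *kernel interpolant*: the unique linear combination of the functions $K(\langle\cdot,x'\rangle/n)$, with $x'_R=a$, that fits the training data. It is the limit of gradient flow on the square loss at infinite width, started from zero output.

For the link with finite networks, take ReLU, $\sigma^2=2$, and a bias in the first layer only, viewed as a constant input coordinate. By [4, Theorem 3.2] and a union bound, for every $n$ and $\varepsilon>0$, a sufficiently small output multiplier and a sufficiently large width put the fully trained network within $\varepsilon$ of $\tilde f$ on the cube with probability at least $1-\varepsilon$. The width required there is exponential in $n$.

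**Definition 3 (Roughness).** A kernel $K(u)=\sum_{q\ge0}c_qu^q$ has *roughness* $s\in(0,1]$ if all $c_q>0$, $K(1)<\infty$, and $c_{q+1}/c_q\to s$.

**Proposition 1.** ReLU networks of every depth $L\ge2$ have roughness $1$. Two-layer erf networks have roughness $2\sigma^2/(1+2\sigma^2)$.

The proof is in Appendix E. From now on, $K$ is any fixed kernel of roughness $s$, and implicit constants depend only on $K$.

### 3.1 Noise stability and the low-degree bias

Write $K(\langle x,x'\rangle/n)=\sum_T\lambda_{|T|}\chi_T(x)\chi_T(x')$ and $\rho_d=\lambda_d/\lambda_{d-1}$. These ratios govern how much weight the interpolant puts on frozen bits. Define
$$y_s(\alpha)=\frac{2s\alpha}{1+\sqrt{1-4s^2\alpha(1-\alpha)}}.$$

**Lemma 1.**

(a) Let $d\to\infty$ with $d\le n$ and $d/n\to\alpha$. If $\alpha=0$, then $\rho_d\sim sd/n$. If $\alpha>0$, then $\rho_d\to y_s(\alpha)$.

(b) There are $c,C>0$ such that $cd/n\le\rho_d\le Cd/n$ for all $1\le d\le n$.

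**Theorem 2.** For all $n,R,a$ and $f$,
$$\|\tilde f-h\|^2\asymp\sum_d\min\{1,\delta(d+1)\}^2\,W^d[h].$$
In particular, for $\pm1$-valued targets and $\delta\to0$, we have $\|\tilde f-h\|\to0$ if and only if $\mathrm{NS}_\delta[h]\to0$.

The proofs are in Appendices B and C. In [1], noise stability enters only the analysis without distribution shift. Theorem 2 shows that it also decides when the low-degree hypothesis is valid.

### 3.2 Noise sensitivity and generalization

Put $\theta_s=y_s/(1+y_s)$ and
$$\psi_s(\alpha)=\alpha(1-\theta_s(\alpha))^2+(1-\alpha)\theta_s(\alpha)^2=\alpha(1-\alpha)+(\alpha-\theta_s(\alpha))^2 .$$
For $\alpha>0$, the value $\theta_s(\alpha)$ increases strictly with $s$, up to $\theta_1(\alpha)=\min\{\alpha,1/2\}$. Hence $\alpha/4\le\psi_s(\alpha)<\alpha$. For ReLU, $\psi_1(\alpha)=\alpha(1-\alpha)$ when $\alpha\le1/2$, and $\psi_1(\alpha)=1/4$ otherwise.

**Theorem 3.** The following hold uniformly over all balanced $f:\{\pm1\}^n\to\mathbb R$.

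(a) As $n\to\infty$,
$$\mathrm{gen}_1(f)=(1+o(1))\sum_d\psi_s(d/n)\,W^d[f].$$

(b) As $r\to\infty$ and $\delta\to0$,
$$\mathrm{gen}_r(f)=(1+o(1))\left(2\,\mathrm{NS}_{(1+s)\delta/2}[f]-\mathrm{NS}_{s\delta}[f]\right).$$
Moreover, uniformly in $R$ and $a$,
$$\Big\|\tilde f-\sum_S(1-s\delta)^{|S|}\hat h(S)\chi_S\Big\|=o(1)\,\|h\|.$$

Thus, with many frozen bits, the network learns the frozen function smoothed by noise. For ReLU networks of any depth,
$$\mathrm{gen}_r(f)=(1+o(1))\,\mathrm{NS}_{r/n}[f].$$
Formally setting $s=0$ in either part gives back the influence. By Proposition 1, erf networks approach this value of $s$ as their initialization scale vanishes. The optimal value of $s$ is at the other end of the range.

**Corollary 1 (Minimax error).** Fix $I>0$, and let $\mathcal F_I$ be the class of balanced $\pm1$-valued functions with $I_r(f)\le I$. As $n\to\infty$,
$$\inf_{\text{learners}}\ \sup_{f\in\mathcal F_I}\mathrm{gen}_r(f)\longrightarrow
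\begin{cases}I(1-I)&\text{if } r=1\text{ and } I\le1/2,\\[2pt] I-I^2/2&\text{if } r\to\infty,\ r=o(n)\text{ and } I<1.\end{cases}$$
A kernel of roughness $s$ attains these values if and only if $s=1$.

The proofs are in Appendix C.

**Remark 1.** The gain over the influence is an average over the frozen set. If $f$ is the parity of all bits except the frozen one, the influence is $0$, while the ReLU error tends to $\theta_1(1)^2=1/4$.

**Remark 2.** The effect does not require growing degree. The error term in Theorem 3(b) is small once $\delta$ is a small constant and $n$ is large. A parity of constant degree $\lceil1/\delta\rceil$ then has $I_r\approx1-e^{-1}\approx0.63$, and its ReLU error is about $(1-e^{-2})/2\approx0.43$.

### 3.3 PVR functions and majority

The next result is in the original canonical holdout of [1]: a given bit $k$ is frozen to $1$, with no averaging.

**Corollary 2.**

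(a) For every cyclic PVR function with balanced $\pm1$-valued aggregation, and every data bit $k$,
$$\frac{\mathrm{gen}(f,\tilde f)}{\mathrm{Inf}_k(f)}=1+O\left(\sqrt{\frac{p^2+w}{n}}\right).$$

(b) For parity aggregation with $w/N\to\alpha>0$ and a data bit $k$, we have $\mathrm{Inf}_k(f)\to\alpha$, while $\mathrm{gen}(f,\tilde f)\to\psi_s(\alpha)<\alpha$.

(c) For majority on an odd number $n\to\infty$ of bits, and $s=1$,
$$\frac{\mathrm{gen}(f,\tilde f)}{\mathrm{Inf}_k(f)}\to\frac14+\frac1\pi\approx0.568 .$$

So the influence prediction holds for all balanced Boolean aggregation functions exactly when $w=o(n)$. The computations are in Appendix D.

## 4 Conclusion

This paper identifies the best possible improvement on the Boolean influence under subcube holdouts, and shows that wide ReLU networks achieve it. They follow the low-degree bias when the frozen function is stable under noise at rate $r/n$. Otherwise they depart from it by the minimax-optimal amount. Three questions remain open: (1) whether a similar law holds with feature learning, where only Theorem 1 applies; (2) how the formulas change when the first-layer bias vanishes with $n$; (3) what the exact minimax error is when a constant fraction of the bits is frozen.

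## References

[1] E. Abbe, S. Bengio, E. Cornacchia, J. Kleinberg, A. Lotfi, M. Raghu, C. Zhang. Learning to reason with neural networks: generalization, unseen data and Boolean measures. NeurIPS 2022.

[2] E. Abbe, S. Bengio, A. Lotfi, K. Rizk. Generalization on the unseen, logic reasoning and degree curriculum. JMLR 25, 2024.

[3] E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS 2022.

[4] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS 2019.

[5] L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR 2021.

[6] Y. Cho, L. Saul. Kernel methods for deep learning. NIPS 2009.

[7] M. Daga, S. P. Ramu. Which functions do neural networks get wrong? A census of small networks on Boolean functions. arXiv:2612.44259.

[8] P. Flajolet, R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

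[9] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[10] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML 2004.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] D. Pushkin, R. Berthier, E. Abbe. On the minimal degree bias in generalization on the unseen for non-Boolean functions. ICML 2024.

[13] C. Williams. Computing with infinite networks. NIPS 1996.

[14] D. Wolpert. The lack of a priori distinctions between learning algorithms. Neural Computation 8, 1996.

[15] G. Yang, H. Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599.

[16] C. Zhang, M. Raghu, J. Kleinberg, S. Bengio. Pointer value retrieval: a new benchmark for understanding the limits of neural network generalization. arXiv:2107.12580.

## A Proof of Theorem 1

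Put $z=(a_ix_i)_{i\in R}$, so that the training set is $\{z=(1,\dots,1)\}$. For a set $T$, write $J=|T\cap R|$.

**Lemma 2.** Fix $R$, and let $M_T:\{\pm1\}^R\to\mathbb R$ be functions that do not depend on $a$. If
$$g_a(x)=\sum_T\hat f(T)\,\chi_{T\setminus R}(x)\,\chi_{T\cap R}(a)\,M_T(z),$$
then $\mathbb E_a\|f-g_a\|^2=\sum_T\hat f(T)^2\,\|\chi_{T\cap R}-M_T\|^2$.

*Proof.* The function $f$ has the same form with $M_T=\chi_{T\cap R}$. The variables $x_{R^c},a,z$ are independent and uniform. For fixed $z$, apply Parseval's identity in $(x_{R^c},a)$, and then average over $z$. ∎

Taking all $M_T=1$ gives $g_a=h$ and $\mathbb E_a\,\mathrm{gen}(f,h)=\mathrm{Inf}_R(f)$.

*Proof of Theorem 1(a).* Fix $R,a$. We have $F=h\cdot\chi_{T\cap R}(z)$. Because of the uniform sign, $h$ is independent of $T\cap R$. If $z$ has $j$ negative entries, the conditional variance of $F(x)$ given the training data is therefore $1-(1-2\alpha)^{2j}$. No prediction has smaller mean squared error. Averaging over $z$ gives
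$$1-\left(\frac{1+(1-2\alpha)^2}{2}\right)^r=1-\big(1-2\alpha(1-\alpha)\big)^r. \qquad∎$$

*Proof of Theorem 1(b).* We may assume that the expected error is finite. Permuting the entries of $z$ is a signed permutation of $x$ that fixes every training input. The mean output of a symmetric learner is thus symmetric in $z$. By Jensen's inequality, the learner's expected error is at least that of the orthogonal projection of $f$ onto functions symmetric in $z$.

This projection has the form in Lemma 2, with $M_T$ the average of the $\binom rJ$ characters of degree $J$. Hence
$$\mathrm{gen}_r(f)\ge\frac12\sum_T\hat f(T)^2\,\mathbb E_R\left[1-\binom rJ^{-1}\right]\ge\frac{1-1/r}{2}\sum_T\hat f(T)^2\,\mathbb P(1\le J<r).$$
For $|T|=d\le n/2$, we have
$$\mathbb P(J=r)\le(d/n)^r\le2^{1-r}d/n\le\mathbb P(J\ge1)/r.$$
The claim follows, since $I_r(f)=\sum_T\hat f(T)^2\,\mathbb P(J\ge1)$. ∎

## B Proof of Lemma 1

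The proof has two steps. We first derive a recurrence whose limit has two fixed points. We then show that the ratios follow the smaller one.

### B.1 From the kernel to a recurrence

Draw $q$ independent uniform elements of $[n]$, and let $T_q$ be the set of those drawn an odd number of times. Let $P_q(d)$ be the probability that $T_q$ equals a given set of size $d$. Expanding $(\langle x,x'\rangle/n)^q$ gives
$$\lambda_d=\sum_{q\ge d}c_qP_q(d)>0.$$
We have $\sum_qP_q(d)(nt)^q/q!=\sinh^dt\,\cosh^{n-d}t$. The difference between these series for $d$ and $d+2$ is $\sinh^dt\,\cosh^{n-d-2}t$, which has nonnegative coefficients. So, as in [15],
$$\lambda_{d+2}\le\lambda_d. \tag{1}$$

Put $\alpha_d=d/n$ and $\lambda_{n+1}=\rho_{n+1}=0$. Conditioning on the last draw gives
$$P_q(d)=\alpha_dP_{q-1}(d-1)+(1-\alpha_d)P_{q-1}(d+1).$$
Multiply by $c_{q-1}$ and sum over $q\ge1$. For $1\le d\le n$ this yields
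$$\lambda_d=s_d\big(\alpha_d\lambda_{d-1}+(1-\alpha_d)\lambda_{d+1}\big),\qquad s_d=\frac{\sum_{q\ge d}c_qP_q(d)}{\sum_{q\ge d}c_{q-1}P_q(d)}.$$
The number $s_d$ is a weighted average of the ratios $c_q/c_{q-1}$ with $q\ge d$. It is therefore bounded above and below by positive constants, and $s_d\to s$ as $d\to\infty$, uniformly in $n$. Rearranging, and using (1), we get
$$\rho_d=\frac{s_d\alpha_d}{1-s_d(1-\alpha_d)\rho_{d+1}},\qquad s_d\alpha_d\le\rho_d\le s_d. \tag{2}$$

### B.2 From the recurrence to the ratios

Let $d\to\infty$ and $d/n\to\alpha$. If $\alpha=1$, then (2) gives $\rho_d\to s=y_s(1)$. Assume from now on that $\alpha<1$.

**Claim.** Suppose $s=1$ and $\alpha<1/2$. Fix $\alpha'\in(\alpha,1/2)$ and $\bar y\in\big(\tfrac{\alpha'}{1-\alpha'},1\big)$. Then $\rho_d<\bar y$ eventually.

*Proof.* Suppose that $\rho_d\ge\bar y$ along a subsequence. For $d\le j\le\alpha'n$,
$$\alpha_j/\bar y+(1-\alpha_j)\bar y\le\alpha'/\bar y+(1-\alpha')\bar y<1 .$$
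Since $s_j\to1$ uniformly, the left side is eventually at most $1/s_j$ for all such $j$. If $\rho_j\ge\bar y$, then (2) gives
$$(1-\alpha_j)\rho_{j+1}=1/s_j-\alpha_j/\rho_j\ge(1-\alpha_j)\bar y .$$
By induction, $\rho_j\ge\bar y$ throughout this range.

Let $\pi_j=\binom nj\lambda_j$. For $d<j\le\alpha'n$ we obtain $\pi_j/\pi_{j-1}\ge\bar y(1-\alpha')/\alpha'>1$. There are $\Omega(n)$ such indices, and $\sum_j\pi_j=K(1)$. Thus $\pi_d\le e^{-\Omega(n)}$.

On the other hand, $\pi_d=\sum_qc_q\,\mathbb P(|T_q|=d)$. The chain $|T_q|$ starts at $0$, moves by $\pm1$, and has drift at least $1-2\alpha'$ below $d$. By optional stopping, its expected hitting time of $d$ is at most $d/(1-2\alpha')$. As $d\le n/2$, it reaches $d$ by time $Q=n/(1-2\alpha')$ with probability at least $1/2$. Hence
$$\pi_d\ge\tfrac12\min_{q\le Q}c_q=e^{-o(n)},$$
where we used $c_{q+1}/c_q\to1$. This is a contradiction. ∎

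In the cases not covered by the Claim, set $\bar y=s$. By the Claim applied to $d+i$, or by (2), we have $\limsup\rho_{d+i}\le\bar y$ for every fixed $i\ge0$.

*The case $\alpha=0$.* Here $s\bar y<1$, so (2) at index $d+1$ gives $\rho_{d+1}=O(d/n)\to0$. Then (2) at index $d$ gives $\rho_d\sim sd/n$.

*The case $0<\alpha<1$.* From any subsequence, extract a further one along which $\rho_{d+i}\to\xi_i\in[0,\bar y]$ for all $i\ge0$. By (2),
$$\xi_i=\Phi(\xi_{i+1}),\qquad \Phi(y)=\frac{s\alpha}{1-s(1-\alpha)y}.$$
The fixed points $y_-\le y_+$ of $\Phi$ are the roots of $s(1-\alpha)y^2-y+s\alpha$, and $y_-=y_s(\alpha)$. This quadratic equals $s-1\le0$ at $y=1$, so $y_-\le1\le y_+$. The pole of $\Phi$ is at $y_-+y_+$. On $[0,y_+]$ the map $\Phi$ is thus increasing, with $\Phi(y)>y$ below $y_-$ and $\Phi(y)<y$ between the roots.

We have $\bar y<y_+$, except when $s=1$ and $\alpha=1/2$, in which case $\bar y=y_-=y_+$. In all cases the iterates $\Phi^i(0)$ and $\Phi^i(\bar y)$ converge to $y_-$. Since $\xi_0=\Phi^i(\xi_i)$ lies between them, $\xi_0=y_-$. This proves (a).

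The lower bound in (b) is contained in (2). By (a), compactness and $y_s(\alpha)\le2\alpha$, there is $D$ such that $\rho_d\le3d/n$ whenever $D\le d\le n$. For large $n$, downward induction in (2) then gives $\rho_d=O(1/n)$ for $d<D$. Only finitely many pairs $(d,n)$ remain. ∎

## C Proofs of Theorems 2 and 3 and Corollary 1

### C.1 The interpolant

For $S\subseteq R^c$ and $x'$ uniform on the training set,
$$\mathbb E_{x'}\big[K(\langle x,x'\rangle/n)\chi_S(x')\big]=\chi_S(x)\sum_{U\subseteq R}\lambda_{|S|+|U|}\chi_U(z).$$
On the training set every $\chi_U(z)$ equals $1$. Therefore
$$\tilde f(x)=\sum_{S\subseteq R^c}\hat h(S)\chi_S(x)\sum_{U\subseteq R}\omega_{|S|}(U)\chi_U(z),\qquad \omega_m(U)=\frac{\lambda_{m+|U|}}{\sum_{V\subseteq R}\lambda_{m+|V|}}. \tag{3}$$
Each $\omega_m$, for $0\le m\le n-r$, is a probability distribution. Its mass $b_m=\omega_m(\emptyset)$ satisfies
$$\frac1{b_m}=\sum_{j=0}^r\binom rj\rho_{m+1}\cdots\rho_{m+j}. \tag{4}$$
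By Lemma 1(b), the term $j=1$ is at least $c\delta(m+1)$, and the $j$-th term is at most $\binom{m+j}{j}(C\delta)^j$. If $C\delta<1$, summing gives $b_m\ge(1-C\delta)^{m+1}$. In all cases,
$$\frac{c\delta(m+1)}{1+c\delta(m+1)}\le1-b_m\le\min\{1,C\delta(m+1)\}. \tag{5}$$

Finally, $\hat h(S)=\sum_{V\subseteq R}\hat f(S\cup V)\chi_V(a)$, so Lemma 2 applies to (3). It gives $\mathrm{gen}_r(f)=\sum_de(d)W^d[f]$, where for any $T$ of size $d$,
$$e(d)=\frac12\,\mathbb E_R\Big[1-2\omega_{d-J}(T\cap R)+\sum_U\omega_{d-J}(U)^2\Big]. \tag{6}$$

### C.2 Proof of Theorem 2

By (3) and Parseval's identity,
$$\|\tilde f-h\|^2=\sum_mW^m[h]\Big((1-b_m)^2+\sum_{U\ne\emptyset}\omega_m(U)^2\Big).$$
The bracket lies between $(1-b_m)^2$ and $2(1-b_m)^2$, so (5) gives the first statement.

For the second, $(W^d[h])_d$ is a probability distribution, and $\mathrm{NS}_\delta[h]\asymp\sum_d\min\{1,\delta d\}W^d[h]$ for $\delta\le1/2$. The mean of a $[0,1]$-valued variable tends to zero exactly when its second moment does. ∎

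### C.3 Proof of Theorem 3

Both error formulas have the form $\sum_{d\ge1}e^*(d)W^d[f]$. It suffices to show that $e(d)/e^*(d)\to1$ along every sequence with $1\le d\le n$, and we may pass to subsequences.

*Part (a).* Put $\ell_d=\rho_d/(1+\rho_d)$. For $r=1$, formula (6) reads
$$e(d)=\alpha_d(1-\ell_d)^2+(1-\alpha_d)\ell_{d+1}^2 .$$
If $d/n\to0$, Lemma 1(b) gives $e(d)\sim d/n\sim\psi_s(d/n)$. If $d/n\to\alpha>0$, Lemma 1(a) gives $e(d)\to\psi_s(\alpha)>0$.

*Part (b).* We first show that
$$\max_m\big|b_m-(1-s\delta)^m\big|\to0. \tag{7}$$
Suppose that $\delta m\to\tau\in[0,\infty]$. We need $b_m\to e^{-s\tau}$. For $\tau\in\{0,\infty\}$ this follows from (5). Otherwise $m\to\infty$ and $m/n=\delta m/r\to0$. By Lemma 1(a), the $j$-th term of (4) tends to $(s\tau)^j/j!$. That term is at most
$$\binom{m+j}{j}(C\delta)^j\le2^{-j}(1-2C\delta)^{-(m+1)}=O(2^{-j}).$$
Dominated convergence gives $1/b_m\to e^{s\tau}$, proving (7).

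Next, for $r\ge3$ and $U\ne\emptyset$, we have $\omega_m(U)\le1/r$. Indeed, if $U\ne R$, at least $r$ sets have the same weight as $U$. If $U=R$, compare with a set of size $r-2$ using (1). Consequently
$$\sum_{U\ne\emptyset}\omega_m(U)^2\le(1-b_m)/r. \tag{8}$$
Equations (3), (7) and (8) prove the stated description of $\tilde f$.

Now let $t=\delta d=\mathbb EJ$, and suppose that $t\to\tau\in[0,\infty]$. We have
$$\mathbb P(J=0)=\prod_{i=0}^{d-1}\Big(1-\frac r{n-i}\Big)_+\le e^{-t},\qquad \mathbb P(J=0)=e^{-(1+o(1))t}\ \text{ if }\tau<\infty. \tag{9}$$
The second estimate uses $d/n=t/r\to0$. By (5), (6), (8) and $\mathbb P(J\ge1)\le t$,
$$e(d)=\frac12\,\mathbb E\Big[\mathbf 1_{J=0}(1-b_{d-J})^2+\mathbf 1_{J\ge1}(1+b_{d-J}^2)\Big]+O\Big(\frac{\min\{1,t\}}r\Big).$$
The coefficient to be matched is
$$e^*(d)=\tfrac12-(1-(1+s)\delta)^d+\tfrac12(1-2s\delta)^d .$$

If $\tau=0$, then $b_{d-J}=1-O(t)$ by (5), and $\mathbb P(J\ge1)\sim t$ by (9). Thus $e(d)\sim t\sim e^*(d)$.

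If $\tau>0$, then $J/d\to0$ in probability, since its mean is $\delta$. By (7), $b_{d-J}\to e^{-s\tau}$ in probability. Using (9), both $e(d)$ and $e^*(d)$ tend to
$$\tfrac12-e^{-(1+s)\tau}+\tfrac12e^{-2s\tau}=\tfrac12(1-e^{-2\tau})+\tfrac12(e^{-s\tau}-e^{-\tau})^2. \tag{10}$$
This limit is positive, which completes the proof. ∎

### C.4 Proof of Corollary 1

*Lower bound.* Fix $I'\in(0,I)$, and choose $\alpha$ with $(1-\alpha)^r=1-I'$. In both regimes $\alpha n\to\infty$. For the random parity $F$ of Theorem 1(a), we then have $|T|/(\alpha n)\to1$ in probability. It follows that $I_r(F)\to I'$ in probability, directly if $r=1$ and by (9) otherwise. So $F\in\mathcal F_I$ with probability $1-o(1)$.

Clipping a learner's output to $[-1,1]$ does not increase its error, and bounds that error by $2$. The worst-case error on $\mathcal F_I$ is therefore at least the bound of Theorem 1(a), minus $o(1)$. That bound equals $I'(1-I')$ for $r=1$, and tends to $I'-I'^2/2$ as $r\to\infty$. Now let $I'\uparrow I$.

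*Upper bound for $s=1$.* Let $f\in\mathcal F_I$, so that $\sum_dW^d[f]=1$. For $r=1$, we have $I_1(f)=\sum_d(d/n)W^d[f]$, and $\psi_1$ is concave and nondecreasing. Theorem 3(a) and Jensen's inequality give $\mathrm{gen}_1(f)\le\psi_1(I)+o(1)$.

For $r\to\infty$, let $\nu_d=\mathbb P(J=0)$ for a set of size $d$. By (9), $(1-2\delta)^d=\nu_d^2+o(1)$ uniformly in $d$. Since $\sum_d\nu_dW^d[f]=1-I_r(f)\ge1-I$, Theorem 3(b) and Jensen's inequality give
$$\mathrm{gen}_r(f)=\tfrac12\Big(1-\sum_d\nu_d^2W^d[f]\Big)+o(1)\le\tfrac12\big(1-(1-I)^2\big)+o(1).$$

*The case $s<1$.* Take a parity of largest degree in $\mathcal F_I$. Its error tends to $\psi_s(I)$ if $r=1$, and to (10) with $e^{-\tau}=1-I$ otherwise. Both exceed the minimax value. ∎

## D Computations for PVR functions and majority

*Proof of Corollary 2(a).* Let $A=\sum_i\mathrm{Inf}_i(g)$. Since $g$ is balanced, $A\ge1$. Bit $k$ occupies each window position for exactly one pointer value, so $\mathrm{Inf}_k(f)=A/N$, as computed in [1].

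Let $\mathrm{sens}_h(x)$ count the single-bit flips that change $h(x)$. The identity $\sum_S|S|\hat h(S)\chi_S=h\cdot\mathrm{sens}_h$ gives
$$\sum_dd^2W^d[h]=\mathbb E\,\mathrm{sens}_h^2\le2\,\mathbb E\,\mathrm{sens}_f^2\le2\,\mathbb E(p+\mathrm{sens}_g)^2\le4(p^2+wA).$$
The last step uses $\mathrm{sens}_g\le w$ and $\mathbb E\,\mathrm{sens}_g=A$. By Theorem 2,
$$\|\tilde f-h\|^2=O\big((p^2+w)/n\big)\,\mathrm{Inf}_k(f).$$
Since $\|f-h\|^2=2\,\mathrm{Inf}_k(f)$ [1, Lemma 1], the triangle inequality concludes. ∎

*Proof of Corollary 2(b).* All monomials of $h$ have degree between $w-1$ and $w+p$. By (3) and Lemma 1(a), on the unseen half $\tilde f=(1-2\theta)h+o(1)$ in $L^2$, where $\theta=\theta_s(\alpha)$. On that half, $f=-h$ on a fraction $w/N$ of the inputs, and $f=h$ on the rest. The error therefore tends to
$$\tfrac14\big[\alpha(2-2\theta)^2+(1-\alpha)(2\theta)^2\big]=\psi_s(\alpha). \qquad∎$$

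*Proof of Corollary 2(c).* Majority is odd and permutation invariant, so the error does not depend on the frozen bit or its value. It thus equals $\mathrm{gen}_1(f)$.

Let $n=2m+1$ and $u_j=4^{-j}\binom{2j}{j}$. By [11, Theorem 5.19], the Fourier coefficients of even degree vanish, and those of degree $2j+1$ have absolute value $u_m\binom mj/\binom{2m}{2j}$. Hence
$$\mathrm{Inf}_k(f)=u_m,\qquad \frac{2j+1}{n}\,W^{2j+1}[f]=u_m\,u_ju_{m-j}.$$
The weights $u_ju_{m-j}$ form the discrete arcsine law. Under it, $j/m$ converges in distribution to the density $1/\big(\pi\sqrt{\alpha(1-\alpha)}\big)$. The function $\psi_1(\alpha)/\alpha$ extends continuously to $[0,1]$. By Theorem 3(a) and the substitution $\alpha=\sin^2v$, the ratio tends to
$$\frac2\pi\left(\int_0^{\pi/4}\cos^2v\,dv+\int_{\pi/4}^{\pi/2}\frac{dv}{4\sin^2v}\right)=\frac14+\frac1\pi. \qquad∎$$

## E Proof of Proposition 1

A function is *$\Delta$-analytic* if it is analytic on $\{|u|<1+\eta,\ u\ne1,\ |\arg(u-1)|>\varphi\}$ for some $\eta>0$ and $0<\varphi<\pi/2$. We use the transfer theorem [8, Theorem VI.3]: if such a function is $O(|1-u|^b)$ as $u\to1$ in this domain, then its $q$-th Taylor coefficient is $O(q^{-b-1})$.

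**ReLU.** Put $G_l=\Sigma_l/\Sigma_l(1)$. By [6], the two Gaussian expectations in the recursion are $\frac12\Sigma_l(1)\kappa_1(G_l)$ and $\frac12\kappa_0(G_l)$, where
$$\kappa_0(y)=\frac12+\frac{\arcsin y}\pi,\qquad\kappa_1(y)=\frac1\pi+\int_0^y\kappa_0 .$$
Both functions are analytic on $\Omega=\mathbb C\setminus\{y\in\mathbb R:|y|\ge1\}$, and have nonnegative Taylor coefficients summing to $1$. Near $y=1$,
$$\kappa_0(y)=1-\tfrac{\sqrt2}\pi(1-y)^{1/2}+O(|1-y|^{3/2}),\qquad\kappa_1(y)=y+O(|1-y|^{3/2}).$$

We show by induction that $G_l$ is $\Delta$-analytic, that its coefficients are nonnegative with sum $1$ and the first two positive, and that
$$G_l(u)=1-\mu_l(1-u)+O(|1-u|^{3/2})\quad\text{with }\mu_l>0.$$
This holds for $l=1$ because $\beta_1>0$. Suppose it holds for $l$. The coefficient conditions give $|G_l(u)|<1$ on the closed unit disc, except at $u=1$. The expansion shows that the argument of $(G_l(u)-1)/(u-1)$ tends to $0$ as $u\to1$. Hence $G_l$ maps a smaller domain of the same type into $\Omega$, and $\kappa_0(G_l)$ and $\kappa_1(G_l)$ are $\Delta$-analytic. Finally, $G_{l+1}$ is a convex combination of $\kappa_1(G_l)$ and $1$, with positive weight on the former, so it inherits all these properties.

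The recursion $K_{l+1}=\Sigma_{l+1}+\frac{\sigma^2}2K_l\,\kappa_0(G_l)$ now shows that $K_l$ is $\Delta$-analytic, with
$$K_l(u)=K_l(1)-A_l(1-u)^{1/2}+O(|1-u|),$$
where $A_1=0$ and $A_{l+1}=\frac{\sigma^2}2\big(A_l+K_l(1)\sqrt{2\mu_l}/\pi\big)>0$. The transfer theorem gives
$$c_q=\frac{A_L}{2\sqrt\pi}\,q^{-3/2}+O(q^{-2}),$$
so $c_{q+1}/c_q\to1$.

All coefficients of $\kappa_0(G_1)$ are positive, because $\kappa_0$ is not a polynomial and both coefficients of $G_1$ are positive. The same then holds for $K_2$. It passes to every later $K_l$, since $K_{l+1}\ge\frac{\sigma^2}4K_l$ coefficientwise.

**Erf.** Let $v=\sigma^2+\beta_1^2$ and $y=2\Sigma_1(u)/(1+2v)$. Williams' formula [13] and its derivative in the covariance give
$$K_2(u)=\beta_2^2+\frac{2\sigma^2}\pi\left(\arcsin y+\frac y{\sqrt{1-y^2}}\right).$$
All coefficients are positive, as above. With $s=2\sigma^2/(1+2\sigma^2)$, the singularities are at $u=1/s$ and $u=-1/s-2\beta_1^2/\sigma^2$. Thus $K_2(u/s)$ is $\Delta$-analytic, and equals $B(1-u)^{-1/2}+O(1)$ near $1$ for some $B>0$. The transfer theorem gives $c_q\sim Bs^q/\sqrt{\pi q}$, so $c_{q+1}/c_q\to s$. ∎
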